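# A TRICHOTOMY FOR REGULAR CLOSED CLASSES OF DISTRIBUTIONS ON INFLUENCE DIAGRAMS

Claude

*Autonomous unpublished manuscript*

A class of joint distributions with a common univariate margin is called closed if it is preserved by deleting variables, by assembling its members into influence diagrams and by weak limits. Suppose that a closed class contains one regular bivariate law. This means a law with a square integrable density, a simple largest canonical correlation in $(0,1)$ and a one-to-one first canonical variable. It is proved that, on the scale of that variable, the class consists of all normal laws, all laws symmetric under a common change of sign, or all laws with the given margin. No parametric form, positivity or density is required of its other members. In particular, exactly three closed classes of copulas contain the normal copulas. Among closed classes with a continuous margin and a regular member, only the normal one supports conditional independence deductions that are not distribution-free.

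*Key words and phrases.* Canonical correlation, characterisation of normality, conditional independence, copulas, influence diagrams.

## 1. Introduction

A statistician who has agreed an influence diagram (I.D.) with a client must still decide which distributions to allow on it. They might be taken to be normal, or elliptical, or positively dependent. But the diagram will not stay fixed. Nodes will be integrated out, edges reversed, and submodels joined along the variables they share. An assumption can be maintained through this work only if the operations preserve it.

Smith (1989) derived the calculus of I.D.'s from three properties of conditional independence (c.i.), partly so that structural conclusions could be kept apart from the effects of convenient distributional assumptions. He also used normal distributions to show that best linear estimates obey the same calculus. We ask which other assumptions, parametric or not, are compatible with it.

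Call a class of copulas *closed* if it is preserved by taking margins, by assembling I.D.'s from its members and by weak limits. Three closed classes are easily found:

1. the normal copulas;
2. the radially symmetric copulas, for which $(U_1,\dots,U_m)$ and $(1-U_1,\dots,1-U_m)$ have the same law;
3. all copulas.

We prove that no other closed class contains even one bivariate copula with a square integrable density and smooth, strictly monotone dependence (in the sense of Lemma 9.1). So a single Frank copula generates every radially symmetric copula of every dimension. A single Ali–Mikhail–Haq copula with parameter $0<|\theta|<1$ generates every copula. These are cases of Theorem 8.1, which treats discrete, continuous and mixed margins together.

The closest earlier work known to me examines particular families. Darsow, Nguyen and Olsen (1992) studied the composition of copulas along a Markov chain and gave families preserved by it. Lagerås (2010) showed that Archimedean copulas are incompatible with Markov dependence. Stöber, Joe and Czado (2013) determined which Archimedean copulas and which normal scale mixtures have conditional copulas free of the conditioning values. Shachter and Kenley (1989) developed the normal calculus on I.D.'s. A related literature seeks finite-dimensional families preserved by updating on observed values [see Runggaldier and Spizzichino (2001) and Sokoloski (2024)]. Here there is no bound on the dimension and no assumption of closure under such updating.

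The result has analogues in other subjects. Lloyd and Braunstein (1999) showed that adding a nonlinear operation to the Gaussian operations of quantum optics gives a universal set. Bulatov et al. (2013) studied classes of functions of binary variables closed under products, sums and limits. In those settings an operation may be applied to any input. The difficulty here is that two laws can be joined only when they agree exactly on their common variables.

The proof depends on whether conditional variances are constant. Sections 2–4 give the definitions and a limit lemma. Section 5 shows that constant conditional variances force normality. Section 6 shows that any variation in them can be amplified into a switch, which either copies a variable or replaces it by noise. In Section 7 Bayes rule turns switches into logic gates and then into rejection sampling. Section 8 completes the classification, and Section 9 gives its consequences and limitations.

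## 2. Three closure properties of a distributional assumption

Fix a probability distribution $\mu$ on the line. A *$\mu$-law* is the joint distribution of finitely many variables, each with distribution $\mu$. When $\mu$ is uniform on $(0,1)$ these are the copulas, which describe continuous variables with arbitrary margins. Bold letters denote lists of variables.

Let $\mathcal F$ be a nonempty class of $\mu$-laws. A list is *admissible* if its law is in $\mathcal F$. The class is *closed* if it has the following properties.

PROPERTY C1. Every reordering and every nonempty sublist of an admissible list is admissible.

PROPERTY C2. If $(\mathbf X,\mathbf Z)$ and $(\mathbf Y,\mathbf Z)$ are admissible and $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$, then $(\mathbf X,\mathbf Y,\mathbf Z)$ is admissible. The list $\mathbf Z$ may be empty.

PROPERTY C3. A weak limit of members of $\mathcal F$ is in $\mathcal F$.

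Given C1, Property C2 says precisely that an I.D. is admissible whenever each node together with its direct predecessors is admissible. For one implication, add the nodes in a compatible order. For the other, use the I.D. which is complete on $(\mathbf Z,\mathbf X)$ and on $(\mathbf Z,\mathbf Y)$ and numbers $\mathbf Z$ first. The local distributions produced by edge reversal are then admissible too, by C1. The operation in C2 is the Markov combination of Dawid and Lauritzen (1993).

An intersection of closed classes is closed, so any nonempty set of $\mu$-laws *generates* a smallest closed class.

Weak convergence of $\mu$-laws is equivalent to convergence of $E\prod_i\alpha_i(X_i)$ for all bounded Borel $\alpha_i$, since each $\alpha_i$ can be approximated in $L^1(\mu)$ by continuous functions with the same bound. Hence a Borel change of scale, one-to-one off a null set and applied to every variable, carries closed classes to closed classes.

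EXAMPLE 2.1. The class $\mathcal U$ of all $\mu$-laws is closed. If $\mu$ is symmetric about zero, so is the class $\mathcal S$ of $\mu$-laws under which $\mathbf X$ and $-\mathbf X$ have the same distribution. If $\mu=N(0,1)$, so is the class $\mathcal N$ of normal $\mu$-laws, singular ones included.

From now on $\mathcal F$ is closed. Call a countable list admissible if all its finite sublists are.

LEMMA 2.2. *Property C2 holds for countable lists.*

PROOF. We may take $\mathbf X$ and $\mathbf Y$ finite. Let $\mathbf Z_m$ consist of the first $m$ members of $\mathbf Z$, and combine the laws of $(\mathbf X,\mathbf Z_m)$ and $(\mathbf Y,\mathbf Z_m)$ by C2. For bounded $\alpha,\beta,\gamma$ and $l\le m$, the combined law gives $\alpha(\mathbf X)\beta(\mathbf Y)\gamma(\mathbf Z_l)$ the expectation
$$E\big[E(\alpha\mid\mathbf Z_m)\,E(\beta\mid\mathbf Z_m)\,\gamma\big].$$
By martingale convergence and $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$, this tends to $E[\alpha\beta\gamma]$. Now use C1 and C3. □

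We use C2 in two ways. Suppose that $\mathbf Z$ is part of an admissible list $\mathbf W$, and that some admissible law for $(\mathbf Z,\mathbf Y)$ has the right margin for $\mathbf Z$. We may then *attach* $\mathbf Y$ to $\mathbf Z$, by drawing it from that law given $\mathbf Z$ with $\mathbf Y\perp\!\!\!\perp\mathbf W\mid\mathbf Z$. The enlarged list is admissible.

In particular, if $\mathbf X$ is another part of $\mathbf W$, we may attach $\mathbf X'$ to $\mathbf Z$ so that $(\mathbf X',\mathbf Z)$ has the law of $(\mathbf X,\mathbf Z)$. We call $\mathbf X'$ a *redraw of $\mathbf X$ given $\mathbf Z$*. It is a sample from the posterior, and is the copying device of Zhang and Yeung (1998). A *fresh* variable has distribution $\mu$ and is independent of everything already present.

## 3. Regular laws

Let $(X,Y)$ have a $\mu$-law with a square integrable density with respect to $\mu\otimes\mu$. On the space $L^2_0(\mu)$ of functions with mean zero put
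$$Tg(x)=E[g(Y)\mid X=x],\qquad K=TT^*.$$
Then $T$ is a Hilbert–Schmidt operator. The eigenvalues of $K$ are the squared canonical correlations [Lancaster (1958)].

DEFINITION. Such a law is *regular* if the largest eigenvalue $\lambda$ of $K$ is simple, lies in $(0,1)$ and has an eigenfunction $\phi$ which is one-to-one off a null set.

Every bivariate normal law with $0<|\rho|<1$ is regular. So is every dependent $2\times2$ table with equal margins and positive cells. Lemma 9.1 gives a general criterion.

EXAMPLE 3.1. The following closed classes of copulas have no regular member.

(a) Draw a random partition of the variables, and give the blocks independent uniform values. The dependent laws of this form have no density.

(b) Take all copulas invariant under a common translation modulo 1. This class contains the density $1+\cos2\pi(u-v)$, for which $\lambda$ is double.

(c) Take all copulas with densities constant on the cells of a fixed grid. Here $\phi$ cannot be one-to-one.

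Through Section 8 we assume that $\mathcal F$ contains a regular law. Give $\phi$ variance one and replace every variable $X$ by $\phi(X)$. On this *canonical scale* $\mu$ has mean 0 and variance 1, and the leading eigenfunction is $e(x)=x$.

Redrawing $X$ given $Y$ produces an admissible pair with transition operator $K$. The ends of a chain of $n$ such steps form an admissible pair with operator $K^n$. Write its density, which is symmetric, as
$$k_n(x,y)=1+\lambda^nh_n(x,y).$$
Let $\Pi$ be the orthogonal projection on $e$. Since $\lambda$ is simple and $K$ is Hilbert–Schmidt,
$$\eta_n:=\|\lambda^{-n}K^n-\Pi\|_{HS}=\|h_n(x,y)-xy\|_{L^2(\mu\otimes\mu)}\to0\quad\text{geometrically}.\tag{3.1}$$
In particular, for almost every $x$, we have $h_n(x,\cdot)\to xe$ in $L^2(\mu)$.

## 4. The effect of many weak observations

We need an integrated form of Le Cam's local asymptotic normality [see van der Vaart (1998), Chapter 7].

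Let $\pi$ and $Q$ be distributions on the line. Let $g\in L^2(Q)$ have mean zero and variance $v\ge0$, and let $0<\varepsilon_n\to0$. Suppose that $\ell_n(a,y)$ is measurable and that, for $\pi$-almost every $a$, the functions $\ell_n(a,\cdot)$ are probability densities with respect to $Q$ satisfying
$$\varepsilon_n^{-1}\{\ell_n(a,\cdot)-1\}\to ag\quad\text{in }L^2(Q).\tag{4.1}$$
Put $N=\lfloor\varepsilon_n^{-2}\rfloor$ and
$$L_n(a)=\prod_{i=1}^N\ell_n(a,Y_i),\qquad S_n=\varepsilon_n\sum_{i=1}^Ng(Y_i),\qquad\Lambda(a,s)=e^{as-a^2v/2}.$$

LEMMA 4.1. (i) *If the $Y_i$ are independent with law $Q$, then for every $\pi$-integrable $w\ge0$,*
$$\int w(a)\,|L_n(a)-\Lambda(a,S_n)|\,\pi(da)\to0\quad\text{in probability}.$$

(ii) *Let $A$ have density $p_n$ with respect to $\pi$, where $p_n\to1$ in $L^1(\pi)$. Given $A$, let $Y_1,\dots,Y_N$ be independent with density $\ell_n(A,\cdot)$. Let $B$ be a redraw of $A$ given the $Y_i$. Then $(A,B)$ converges in law to a pair in which $A\sim\pi$ and $B$ is a redraw of $A$ given $\sqrt vA+\xi$, where $\xi$ is an independent standard normal variable.*

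PROOF. (i) By the central limit theorem $S_n$ converges in law to $S\sim N(0,v)$. Fix $a$ satisfying (4.1) and put $b_i=\ell_n(a,Y_i)-1$. The differences $b_i-\varepsilon_nag(Y_i)$ are independent with mean zero, and the sum of their variances tends to zero. Therefore
$$\sum b_i-aS_n\to0,\qquad\sum b_i^2\to a^2v,\qquad\max|b_i|\to0$$
in probability. Expanding $\log(1+b_i)$ gives $L_n(a)-\Lambda(a,S_n)\to0$ in probability.

Write $\Lambda_n=\Lambda(a,S_n)$. For $M>1$,
$$|L_n-\Lambda_n|\le|L_n\wedge M-\Lambda_n\wedge M|+(L_n-M)^++(\Lambda_n-M)^+.$$
The integral of the first term against $w\,d\pi$ tends to zero in mean, by dominated convergence. The second term has expectation
$$1-E(L_n\wedge M)\to1-E\{\Lambda(a,S)\wedge M\}.$$
These quantities lie in $[0,1]$, and the limit tends to zero as $M\to\infty$ because $E\Lambda(a,S)=1$. So dominated convergence applies to this term also. Finally, $\sup_a\Lambda(a,S_n)$ equals $\exp(S_n^2/2v)$, or 1 if $v=0$, and is bounded in probability. For large $M$ the third term therefore vanishes for all $a$ with high probability. Let $n\to\infty$ and then $M\to\infty$.

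(ii) For bounded Borel $\alpha$ put
$$J_n(\alpha)=\int\alpha p_nL_n\,d\pi,\qquad J(\alpha)=\int\alpha\Lambda(\cdot,S)\,d\pi.$$
Let $E_Q$ refer to independent sampling from $Q$. By Bayes rule, with $0/0=0$,
$$E[\alpha(A)\beta(B)]=E_Q[J_n(\alpha)J_n(\beta)/J_n(1)].$$
We have $E_Q\int|p_n-1|L_n\,d\pi\to0$. So by (i) the ratio converges in law to $J(\alpha)J(\beta)/J(1)$, where $J(1)>0$.

The ratio is bounded by a multiple of $J_n(1)$. This sequence is uniformly integrable, since it is nonnegative, has mean one and has a limit in law with mean one. Hence the expectations converge. The limit is as stated, because $\Lambda(a,\cdot)$ is the density of $N(av,v)$ with respect to $N(0,v)$. □

## 5. Classes with constant conditional variances

LEMMA 5.1. *If $\mu=N(0,1)$ and $\mathcal F$ contains a bivariate normal law with correlation $0<\rho<1$, then $\mathcal N\subseteq\mathcal F$.*

PROOF. All the laws used here are normal, so limits can be taken in their covariance matrices.

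Chains give the correlations $\delta=\rho^n$. Attach $N$ variables to $X$, each with correlation $\delta$, and redraw $X$ given them. The redraw has correlation $N\delta^2/(1-\delta^2+N\delta^2)$ with $X$. These numbers are dense in $[0,1]$, so every correlation in $[0,1]$ is available.

Fix $t\in[0,\pi/2]$ and let $u_t=(\cos t,\sin t)^T$. Attach $X_1$ and $X_2$ separately to $X_0$, with correlations $\varepsilon\cos t$ and $\varepsilon\sin t$, and put $\mathbf X=(X_1,X_2)^T$. An infinite list of redraws of $X_0$ given $\mathbf X$ determines $E(X_0\mid\mathbf X)$ and carries no further information about $\mathbf X$. Redraw $\mathbf X$ given this list.

As $\varepsilon\to0$, the covariance matrix of $\mathbf X$ tends to the identity, and the coefficient vector of $\varepsilon^{-1}E(X_0\mid\mathbf X)$ tends to $u_t$. By C3, we may therefore attach to an *independent* pair $\mathbf X$ a redraw of it given $u_t^T\mathbf X$.

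Starting from an independent pair, perform this operation $m$ times in succession, at the angles $t(1-j/m)$ for $j=0,\dots,m-1$. The first member of the final pair has correlation $\cos^m(t/m)$ with the original $u_t^T\mathbf X$. This tends to 1. Hence $X(t)=u_t^T\mathbf X$ can itself be attached to $\mathbf X$.

In particular $(X(0),X(\pi/4),X(\pi/2))$ is admissible. The pair $(X(\pi/4),X(\pi/2))$ has the law of $(X(0),X(\pi/4))$, so $X(3\pi/4)$ can be attached to it. Continuing gives all multiples of $\pi/4$. The preceding paragraph, applied in each quadrant, then gives every $X(t)$.

By induction, any linear combination of independent variables which has variance one can be attached to them. Every member of $\mathcal N$ is the law of a list of such combinations. □

The next theorem is in the spirit of the characterisations of normal sequences by conditional moments [Bryc and Plucińska (1985)], but it does not assume that regressions are linear.

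THEOREM 5.2. *Suppose that $\operatorname{var}(X\mid\mathbf Z)$ is almost surely constant for every finite admissible list $(X,\mathbf Z)$. Then $\mu=N(0,1)$ and $\mathcal F=\mathcal N$.*

PROOF. Let $(X,\mathbf Z)$ be admissible, and let $\pi_z$ be the law of $X$ given $\mathbf Z=z$. Attach $N=\lfloor\lambda^{-2n}\rfloor$ variables $Y_i$ to $X$, each by $k_n$. By hypothesis $\operatorname{var}(X\mid\mathbf Z,Y_1,\dots,Y_N)$ is a constant $c_n$.

For almost every $z$, (3.1) lets us apply Lemma 4.1(i) with
$$\pi=\pi_z,\quad Q=\mu,\quad\ell_n=k_n,\quad\varepsilon_n=\lambda^n,\quad g=e,\quad w(x)=1+x^2.$$
For almost every $z$, moreover, the distribution proportional to $L_n\pi_z$ has variance $c_n$ for $\mu^N$-almost all data with $\int L_n\,d\pi_z>0$.

Fix such a $z$. Let $V(s)$ be the variance of the distribution proportional to $e^{xs-x^2/2}\pi_z(dx)$. Its normalising constant is positive and continuous in $s$, so the lemma gives $V(S_n)-c_n\to0$ in probability. Since $V$ is continuous and $S_n$ converges in law to $N(0,1)$, the function $V$ is constant.

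But $V$ is the second derivative of $\log\int e^{xs-x^2/2}\pi_z(dx)$. So $e^{-x^2/2}\pi_z(dx)$ is proportional to a normal law, possibly degenerate, and $\pi_z$ is normal also. We have shown that
$$X-E(X\mid\mathbf Z)\ \text{ is normal and independent of }\mathbf Z.\tag{5.1}$$

Taking $\mathbf Z$ empty gives $\mu=N(0,1)$. Lemma 4.1(ii), with $p_n=1$, now puts the bivariate normal law with correlation $1/2$ in $\mathcal F$. By Lemma 5.1, $\mathcal N\subseteq\mathcal F$.

Next let $(X,Y)$ be any admissible pair. Attach $Y'=\tfrac12Y+\tfrac{\sqrt3}2\xi$ to $Y$, with $\xi$ fresh, and put $f(y)=E(X\mid Y'=y)$. This is a normal smoothing of the square integrable function $E(X\mid Y)$, so it is continuously differentiable. By (5.1) and characteristic functions, $f(Y')$ is normal.

Suppose that $f$ is not constant, so that $f(Y')$ has a bounded density. If $f'(y_0)=0$, then $f$ maps an interval of length $\delta$ about $y_0$ into one of length $o(\delta)$, which contradicts this bound. So $f$ is monotone. A monotone map between normal distributions is affine.

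Thus $f$ is affine in every case, and $(X,Y')$ is normal by (5.1). Dividing out the characteristic function of $\xi$ shows that $(X,Y)$ is normal.

Finally let $(X_1,\dots,X_m)$ be admissible, and suppose inductively that $(X_1,\dots,X_{m-1})$ is normal. Since $\mathcal N\subseteq\mathcal F$, any standardised linear combination of these $m-1$ variables can be attached. It then forms a normal pair with $X_m$. So every linear combination of $X_1,\dots,X_m$ is normal. □

## 6. Building a switch from unequal variances

Let $c$ be a random variable with values 0 and 1. A *wire* for $c$ is a pair $(A,B)$ in which $A$ is fresh, $B=A$ when $c=1$, and $B$ is a second fresh variable when $c=0$. Both $A$ and $B$ have distribution $\mu$. Since $\mu$ is not degenerate, an infinite sequence of wires determines $c$ almost surely.

Consider a finite list of ordinary variables and binary variables. Call it *admissible* if it becomes an admissible countable list when each binary variable is replaced by an infinite sequence of its wires. The binary members of an admissible list are called *switches*. A switch is *nontrivial* if $0<P(c=1)<1$.

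Properties C1–C3 hold for these mixed lists. For C1 and C3 this is immediate. For C2, note that the wires determine their switches and otherwise involve only independent noise. So replacing switches by wires preserves $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$, and Lemma 2.2 applies. We may therefore attach and redraw in mixed lists as before.

The threshold in the next proof uses the same comparison of eigenvalue with sample size as that of Kesten and Stigum (1966).

THEOREM 6.1. *If $\operatorname{var}(X\mid\mathbf Z)$ is not almost surely constant for some finite admissible list $(X,\mathbf Z)$, then there is a nontrivial switch.*

PROOF. Let $\pi_z$, $m(z)$ and $v(z)$ be the conditional law, mean and variance of $X$ given $\mathbf Z=z$.

*Step 1: a link whose strength depends on $\mathbf Z$, although each end is independent of $\mathbf Z$.* Attach $A$ to $X$ by $k_n$. Take $N=\lfloor\lambda^{-2n}\rfloor$ redraws $X_1,\dots,X_N$ of $X$ given $(\mathbf Z,A)$. Let $B$ be a redraw of $A$ given $(\mathbf Z,X_1,\dots,X_N)$.

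Given $\mathbf Z=z$, the variable $A$ has density
$$p_n(a)=\int k_n(x,a)\,\pi_z(dx)$$
with respect to $\mu$. Given also $A=a$, the $X_i$ are independent with density $\ell_n(a,x)=k_n(x,a)/p_n(a)$ with respect to $\pi_z$. Set $\ell_n=1$ where $p_n(a)$ is zero or infinite.

By (3.1) and Fubini's theorem, $h_n(\cdot,a)\to ae$ in $L^2(\pi_z)$ for almost every $z$ and $\mu$-almost every $a$. Hence $p_n\to1$ almost everywhere, and in $L^1(\mu)$ by Scheffé's lemma. Also, for large $n$,
$$\lambda^{-n}\{\ell_n(a,x)-1\}=\frac{h_n(x,a)-\int h_n(\cdot,a)\,d\pi_z}{p_n(a)},$$
which tends to $a\{x-m(z)\}$ in $L^2(\pi_z)$.

Apply Lemma 4.1(ii) for almost every $z$, with $\pi=\mu$ and $Q=\pi_z$. Dominated convergence and C3 give an admissible list $(\mathbf Z,A,B)$ of the following form: given $\mathbf Z=z$, the variable $A$ has law $\mu$ and $B$ is a redraw of $A$ given $\sqrt{v(z)}A+\xi$. Therefore
$$r(z):=E(AB\mid\mathbf Z=z)=R(v(z)),\qquad R(v)=\operatorname{var}E(A\mid\sqrt vA+\xi).$$

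The function $R$ is strictly increasing. Indeed, if $v<v'$, the observation $Y$ at level $v$ can be obtained from the observation $Y'$ at level $v'$ by scaling and adding independent normal noise. So $R(v)\le R(v')$, with equality only if $E(A\mid Y)=E(A\mid Y')$. Since $(Y,Y')$ has a positive density on the plane, both sides would then be constant. This is impossible because $E(AY')=\sqrt{v'}>0$.

Hence $r(\mathbf Z)$ is not constant. Choose $\theta\in(0,1)$ such that
$$P\{r(\mathbf Z)=\theta\}=0,\qquad0<P\{r(\mathbf Z)>\theta\}<1.$$

*Step 2: amplification.* Let $M_z$ be the conditional transition operator of $(A,B)$ on $L_0^2(\mu)$. It is a contraction, and $\Pi M_z\Pi=r(z)\Pi$. Attach a new variable by $k_n$ to each of $A$ and $B$. The two new variables have conditional operator $\lambda^{2n}H_z$, where
$$H_z=(\lambda^{-n}K^n)M_z(\lambda^{-n}K^n).$$
All three factors are contractions, so (3.1) gives $\|H_z^j-r(z)^j\Pi\|_{HS}\le2j\eta_n$. For each $j$, choose $n$ so large that
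$$\|H_z^j-r(z)^j\Pi\|_{HS}\le\theta^j/j\quad\text{for all }z.\tag{6.1}$$

Each end of this link is independent of $\mathbf Z$. So copies of it can be joined in series, all sharing the same $\mathbf Z$. From a fresh variable $U$ grow
$$N=\lceil(\theta\lambda^{2n})^{-2j}\rceil$$
chains of $j$ links each, conditionally independent given $(\mathbf Z,U)$. Let $\mathbf V=(V_1,\dots,V_N)$ be their far ends, and let $U'$ be a redraw of $U$ given $(\mathbf Z,\mathbf V)$. We condition on $\mathbf Z=z$, write $r=r(z)$ and let $j\to\infty$.

Suppose that $r<\theta$. The Kullback–Leibler divergence of the law of $(U,\mathbf V)$ from $\mu^{N+1}$ is $N$ times that of $(U,V_1)$ from $\mu^2$. Bounding the latter by the chi-squared divergence gives the upper bound
$$N\lambda^{4nj}\|H_z^j\|_{HS}^2\le2\{(r/\theta)^j+1/j\}^2\to0.$$
By Pinsker's inequality, $U$ and $\mathbf V$ become independent in total variation. For bounded $\alpha$ and $\beta$ it follows that
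$$E[\alpha(U)\beta(U')]=E[\alpha(U)E\{\beta(U)\mid\mathbf V\}]\to\int\alpha\,d\mu\int\beta\,d\mu.$$

Suppose that $r>\theta$. Estimate $U$ by
$$\hat U=(r\lambda^{2n})^{-j}N^{-1}\sum_iV_i.$$
Then $E(\hat U\mid U)=r^{-j}(H_z^je)(U)$, which by (6.1) is within $1/j$ of $U$ in $L^2$. Also
$$E\operatorname{var}(\hat U\mid U)\le(r\lambda^{2n})^{-2j}/N\le(\theta/r)^{2j}\to0.$$
Hence $E(U-U')^2=2E\operatorname{var}(U\mid\mathbf V)\le2E(U-\hat U)^2\to0$.

Thus $(\mathbf Z,U,U')$ converges in law to $\mathbf Z$ together with a wire for $c=1\{r(\mathbf Z)>\theta\}$. By C3 the limit is admissible. Attaching infinitely many such wires to $\mathbf Z$ shows that $c$ is a nontrivial switch. □

## 7. Bayes rule for switches

Throughout this section we assume that a nontrivial switch exists.

Suppose that an admissible list contains a switch $c$ and an ordinary variable $X$ with $X\perp\!\!\!\perp c$. If $(A,B)$ is a wire for $c$, then $(c,A,B)$ is admissible and $(c,A)$ has the law of $(c,X)$. So we may attach a variable which equals $X$ when $c=1$ and is fresh when $c=0$. We call this *passing $X$ through $c$*.

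Series and parallel connections give the monotone Boolean functions, as in the relay networks of Moore and Shannon (1956). Negation comes from reversing an edge.

LEMMA 7.1. *Any Boolean function of the switches in an admissible list can be attached as a switch. So can an independent switch with any given probability.*

PROOF. Let $c$ and $d$ be switches in the list. Pass a fresh $A$ through $c$, and pass the result through $d$ to obtain $B$. Then $(A,B)$ is a wire for $cd$. Repeating this independently shows that $cd$ can be attached.

Next pass a fresh $A$ through $c$ to obtain $A'$, and pass the same $A$ through $d$ to obtain $A''$. Let $B$ be a redraw of $A$ given $(c,d,A',A'')$. Then $B=A$ if either switch equals 1, and $B$ is fresh otherwise. So $\max(c,d)$ can be attached.

For negation, let $d$ be an independent switch with a small probability $p>0$ of being 1. A product of independent copies of a nontrivial switch will do. Attach $cd$, and take $N$ redraws $d_1,\dots,d_N$ of $d$ given $(c,cd)$. When $c=1$ they all equal $d$. When $c=0$ they are independent, each equal to 1 with probability $p$. Therefore
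$$P\{\max_id_i\ne1-c\}\le p+(1-p)^N.$$
By C3, $1-c$ can be attached. This gives all Boolean functions.

The success probabilities of Boolean functions of independent copies of a nontrivial switch are dense in $[0,1]$. A further use of C3 proves the last assertion. □

LEMMA 7.2. (i) *Let $(\mathbf W_1,\mathbf W_0,c)$ be admissible, where $\mathbf W_1$ and $\mathbf W_0$ are mixed lists with ordinary variables and switches in the same positions. Suppose that each ordinary variable, taken singly, is independent of $c$. Then the selected list $\mathbf W_c$ can be attached.*

(ii) *Let $(\mathbf W,c)$ be admissible with $P(c=1)>0$. Suppose that each ordinary variable in $\mathbf W$, taken singly, is independent of $c$. Then the law of $\mathbf W$ given $c=1$ is admissible.*

PROOF. (i) We work one position at a time. Switches are covered by Lemma 7.1. For ordinary variables $X_1$ and $X_0$, pass $X_1$ through $c$ to obtain $A_1$, and pass $X_0$ through $1-c$ to obtain $A_0$. Then $c,A_1,A_0$ are mutually independent and $A_c=X_c$.

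In a separate list, pass one fresh variable $Y$ through $c$ and through $1-c$. The resulting triple $(c,A_1,A_0)$ has the same law as before, and now $Y=A_c$. Use this law to attach $Y$ to the original triple. Then $Y=X_c$.

(ii) Let $p=P(c=1)$ and let $Q_1$ be the required conditional law. If $Q$ is any admissible law of the same shape, take an independent list with law $Q$ and apply (i). This shows that $pQ_1+(1-p)Q$ is admissible. Iterate, starting from the law of $\mathbf W$. The iterates converge to $Q_1$. □

Let $\mathbf W$ be a finite admissible list of ordinary variables. Consider the functions $P(c=1\mid\mathbf W)$ for which $(\mathbf W,c)$ is admissible. Call a real function of $\mathbf W$ *readable from $\mathbf W$* if it is measurable with respect to the completed $\sigma$-field that these functions generate. This depends only on the law of $\mathbf W$.

LEMMA 7.3. (i) *If $f$ is readable from $\mathbf W$ and $0\le f\le1$, then a switch with $P(c=1\mid\mathbf W)=f$ can be attached.*

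(ii) *Let $\mathbf W'$ be a sublist of $\mathbf W$. A function readable from $\mathbf W'$ is readable from $\mathbf W$. If $f$ is integrable and readable from $\mathbf W$, then $E(f\mid\mathbf W')$ is readable from $\mathbf W'$.*

PROOF. (i) Take generating functions $f_1,\dots,f_s$ and a continuous $F:[0,1]^s\to[0,1]$. For each $i$ attach $N$ conditionally independent switches with success probability $f_i$. By Lemma 7.1 we can attach a switch whose success probability is $F$ evaluated at the $s$ observed frequencies. As $N\to\infty$, its success probability given $\mathbf W$ tends to $F(f_1,\dots,f_s)$. Functions of this form approximate $f$ in probability, so C3 completes the proof.

(ii) The first assertion follows from C2. For $0\le f\le1$, the second follows by attaching the switch in (i) and deleting the variables outside $\mathbf W'$. Scaling and truncation give the general case. □

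THEOREM 7.4. *Let $q$ be the density of a $\mu$-law $Q$ with respect to $\mu^m$, and let $\mathbf W$ be a list of $m$ independent variables. If $Q\in\mathcal F$, then $q(\mathbf W)$ is readable from $\mathbf W$. The converse holds if $q$ is bounded.*

PROOF. Suppose that $Q\in\mathcal F$. Take independent lists $\mathbf W_1\sim Q$ and $\mathbf W_0\sim\mu^m$ and an independent fair switch $c$. Attach $\mathbf W_c$ by Lemma 7.2(i), and let $b$ be a redraw of $c$ given $\mathbf W_c$. By Bayes rule,
$$P(b=1\mid\mathbf W_c,c)=\frac{q(\mathbf W_c)}{1+q(\mathbf W_c)}.$$
Each member of $\mathbf W_c$ is independent of $c$. So Lemma 7.2(ii), applied to $1-c$, lets us condition on $c=0$. This shows that $q/(1+q)$, and hence $q$, is readable from an independent list.

Conversely, suppose that $q\le M$ and that $q(\mathbf W)$ is readable. Attach $c$ with $P(c=1\mid\mathbf W)=q(\mathbf W)/M$. Since $Q$ has margins $\mu$, we have $P(c=1\mid X)=1/M$ for each $X$ in $\mathbf W$. By Lemma 7.2(ii), the law of $\mathbf W$ given $c=1$ is admissible. That law is $Q$. □

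## 8. The classification theorem

THEOREM 8.1. *Let $\mathcal F$ be a closed class containing a regular law. On the canonical scale of that law, one of the following holds:*

1. *$\mu=N(0,1)$ and $\mathcal F=\mathcal N$, the class of all normal $\mu$-laws;*
2. *$\mu$ is symmetric and $\mathcal F=\mathcal S$, the class of all symmetric $\mu$-laws;*
3. *$\mathcal F=\mathcal U$, the class of all $\mu$-laws.*

PROOF. By Theorems 5.2 and 6.1, either the first case holds or there is a nontrivial switch. Assume the latter.

Let $X$ and $Y$ be independent. By Theorem 7.4 each $k_n(X,Y)$ is readable from $(X,Y)$, and so is $XY$ by (3.1). By Lemma 7.3(ii), $X^2=E\{(XY)^2\mid X\}$ is readable from $X$. So for any independent list $\mathbf W$, all the entries of $\mathbf W\mathbf W^T$ are readable. This matrix determines $\mathbf W$ up to a common sign. Calling $f$ *even* when $f(\mathbf w)=f(-\mathbf w)$, we conclude that
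$$\text{every even Borel function of an independent list is readable.}\tag{8.1}$$

Choose finite partitions of the line into intervals, each partition symmetric about zero, with mesh tending to zero on bounded sets. Given a $\mu$-law $Q$, form $Q_j$ by replacing each variable with an independent draw from $\mu$ conditioned on that variable's cell in the $j$th partition. Then $Q_j$ is a $\mu$-law, it has a bounded density which is constant on products of cells, and $Q_j\to Q$ weakly.

*Suppose that $X$ is readable from the single variable $X$.* Then every Borel function of an independent list is readable. Theorem 7.4 gives $Q_j\in\mathcal F$ for every $Q$ and $j$. By C3, $\mathcal F=\mathcal U$.

*Suppose that $X$ is not readable from $X$.* Let $g$ be a bounded odd Borel function, and let $Y$ be independent of $X$. By (8.1), $Xg(Y)$ is readable. So $X\int g\,d\mu$ is readable from $X$, which forces $\int g\,d\mu=0$. Therefore $\mu$ is symmetric.

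Next let $f$ be bounded and readable from an independent list $\mathbf Y$. Its even part is readable by (8.1), so its odd part $g$ is readable too. For a fresh $X$, the function $Xg(\mathbf Y)$ is even. Hence the product $Xg(\mathbf Y)^2$ is readable, and $X\,E\{g(\mathbf Y)^2\}$ is readable from $X$. This forces $g=0$ almost surely. Thus the bounded readable functions of an independent list are exactly the even ones, up to null sets.

If $Q\in\mathcal S$, each $Q_j$ has a bounded even density. So $Q_j\in\mathcal F$ and $Q\in\mathcal F$.

Conversely let $Q\in\mathcal F$. The joint law of a variable and its replacement within a cell lies in $\mathcal S$, and hence in $\mathcal F$. Attaching these replacements gives $Q_j\in\mathcal F$. By Theorem 7.4 the density of $Q_j$ is readable, and therefore even. So $Q_j\in\mathcal S$ for all $j$, and $Q\in\mathcal S$. □

## 9. Some consequences for copulas and conditional independence

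Regularity can often be checked by differentiation. Subscripts denote partial derivatives.

LEMMA 9.1. *Let the copula $C(u,v)$ have a square integrable density and be twice continuously differentiable on the open unit square. If $C_{uu}$ and $C_{vv}$ vanish nowhere on that square, then $C$ is regular and $\phi$ can be taken strictly increasing.*

PROOF. Each of the two derivatives has a constant sign. The signs agree, because strict concavity in either argument gives $C>uv$ and strict convexity gives $C<uv$. Reflecting the second variable reverses both signs and leaves $K$ unchanged. So take both to be negative.

Let $\mathcal C$ be the closed cone of nondecreasing functions in $L^2_0$. For $g\in\mathcal C$ and almost all $u<u'$,
$$Tg(u')-Tg(u)=\int_u^{u'}\!\!\int\{-C_{uu}(s,v)\}\,dg(v)\,ds.$$
Thus $T$ maps each nonzero member of $\mathcal C$ to a locally absolutely continuous function with an almost everywhere positive derivative. The same holds for $T^*$, and hence for $K$. In particular $\lambda>0$.

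Let $D$ be the eigenspace of $\lambda$, which has finite dimension. The projection on $D$ is $\lim(K/\lambda)^n$, and so preserves $\mathcal C$. Since $\mathcal C-\mathcal C$ is dense, every member of $D$ is a difference of two members of $D\cap\mathcal C$. Choose a nonzero $\phi\in D\cap\mathcal C$. It is strictly increasing, because $\phi=K\phi/\lambda$. So it has positive covariance with every nonzero member of $\mathcal C$.

Let $f\in D$, and take its Jordan decomposition $f=f_1-f_2$ into centred nondecreasing functions with mutually singular Stieltjes measures. Their increments are dominated by those of members of $D\cap\mathcal C$, so $f_1,f_2\in\mathcal C$.

Suppose that both are nonzero. From $\lambda f=Kf_1-Kf_2$ we see that $Kf_1-\lambda f_1$ is locally absolutely continuous, with derivative $\min\{(Kf_1)',(Kf_2)'\}>0$. It therefore has positive covariance with $\phi$. But that covariance is zero, since $K$ is self-adjoint and $K\phi=\lambda\phi$.

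So every $f\in D$ is monotone, and no nonzero $f\in D$ is orthogonal to $\phi$. Hence $\lambda$ is simple. If $\lambda$ were 1, the first variable would be a function of the second, which is impossible for a copula with a density. □

COROLLARY 9.2. *A closed class of copulas which contains one copula satisfying the conditions of Lemma 9.1 is the class of normal copulas, the class of radially symmetric copulas or the class of all copulas. In particular, these are the only closed classes containing a bivariate normal copula with $0<|\rho|<1$.*

PROOF. The increasing function $\phi$ is the quantile function of the margin on the canonical scale. If that margin is normal, $\phi=\Phi^{-1}$. If it is symmetric, $\phi(1-u)=-\phi(u)$ almost everywhere. So the three cases of Theorem 8.1 become the three classes stated. Normal copulas with $0<|\rho|<1$ satisfy the conditions of the lemma. □

Thus such a copula, together with any other copulas at all, generates the smallest of the three classes that contains them.

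EXAMPLE 9.3. The families in (a)–(c) are symmetric in $u$ and $v$ and have bounded densities. None of their dependent members is normal, since dependent normal copula densities are unbounded.

(a) The Farlie–Gumbel–Morgenstern copula $uv+\theta uv(1-u)(1-v)$, with $0<|\theta|\le1$, has $C_{uu}=-2\theta v(1-v)$. It is radially symmetric, so it generates exactly the radially symmetric copulas.

(b) For the Frank copula with $\theta\ne0$, put $a=e^{-\theta u}$, $b=e^{-\theta v}-1$ and $d=e^{-\theta}-1$. Then
$$C_{uu}=-\theta ab(d-b)/(d-b+ab)^2\ne0.$$
It is radially symmetric, and generates the same class.

(c) The Ali–Mikhail–Haq copula $uv/\{1-\theta(1-u)(1-v)\}$, with $0<|\theta|<1$, has
$$C_{uu}=-2vb(1-b)/(1-b+bu)^3\ne0,\qquad b=\theta(1-v).$$
Its density is $1/(1-\theta)$ at $(0,0)$ and $1+\theta$ at $(1,1)$. So it is not radially symmetric, and it generates all copulas.

(d) The normal copulas together with one Student $t$ copula having a density generate all radially symmetric copulas. Together with one Clayton copula of positive parameter they generate all copulas.

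We can now say, for these classes, when a c.i. conclusion can depend on the distributional assumption.

COROLLARY 9.4. *Let $\mu$ have no atoms, and let $\mathcal F$ be a closed class containing a regular law. Suppose that $\mathcal F$ is not $\mathcal N$ on the canonical scale. Then for any random vectors $\mathbf X_1,\dots,\mathbf X_m$ there is a law in $\mathcal F$ on $m$ variables with exactly the same c.i. statements between disjoint sets of indices. Hence every implication between such statements which is valid throughout $\mathcal F$ is valid for all distributions.*

PROOF. Let $E_1,\dots,E_m$ be uniform variables, independent of each other and of the vectors. Each $(\mathbf X_i,E_i)$ has an atomless law on a Euclidean space. So a Borel map $t_i$, one-to-one off a null set, carries it to any prescribed atomless law on the line.

If $\mathcal F=\mathcal U$, take this law to be $\mu$ and use the variables $t_i(\mathbf X_i,E_i)$. If $\mathcal F=\mathcal S$, take it to be the law of $|X|$ for $X\sim\mu$, and multiply the variables by independent fair signs. In each case the $i$th new variable is equivalent to $\mathbf X_i$ together with independent noise of its own. Such noise changes no c.i. statement between disjoint sets. □

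The second order relation in Example 3.1 of Smith (1989) satisfies the additional rule that $X\perp\!\!\!\perp Y$ and $X\perp\!\!\!\perp Z$ imply $X\perp\!\!\!\perp(Y,Z)$. This rule fails for general distributions. So among closed classes with a continuous margin and a regular member, $\mathcal N$ is the only one in which second order c.i. and conventional c.i. can agree throughout.

The results have two limitations. First, the constructions take weak limits between successive uses of C2. It has not been shown that finite constructions followed by a single limit would suffice, and no rates of approximation are given. Second, a copula with tail dependence has no square integrable density. Such copulas are covered when a regular copula accompanies them, as in Example 9.3(d), but the classes they generate alone are not determined here.
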